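\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\hx}{\widehat x}

\begin{document}
\title{The price of foresight in a rationally taxed fishery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the fishery model of Rokhlin and Usov, a catch tax equal to the marginal value of the stock makes myopic agents harvest optimally. We determine how much of the optimal revenue survives if the agents are far-sighted and share the regulator's discount rate $\beta$. We keep the assumptions of that model, with an interior golden rule level. A stationary open-loop Nash equilibrium retains at least the fraction $1/(1+s)$, where $s$ is the largest individual share of the catch; this is sharp for $s=1/n$. For non-stationary equilibria there is no positive bound, whatever the number of agents. If a cartel with concave revenue starts at or below the golden rule level, then its revenue discounted at the rate $\beta/2$ is at least the optimal revenue at the rate $\beta$, and the factor $1/2$ cannot be increased. For the growth function $x(1-x)$, the worst fraction retained by a cartel, over all concave revenues and initial stocks, is asymptotic to $2(1-\beta)\ln\frac1{1-\beta}$ as $\beta\uparrow1$.
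\end{abstract}

\maketitle

\section{Introduction}
A standard remedy for the over-exploitation of a fishery is to charge the shadow price of the stock for each unit caught. Rokhlin and Usov \cite{RU} justified this prescription for a concave growth law and continuous revenues. They proved, under mild conditions, that the value function $v$ of the cooperative problem is strictly concave and continuously differentiable. Under the tax rate $v'(x)$, myopic agents then harvest optimally, or $\varepsilon$-optimally, and the stock $x$ is steered to the golden rule level $\hx$.

The concavity of $v$ has a side effect: the tax falls when the stock grows. An agent who looks ahead can reduce his future payments by fishing less today. So the regulated community may conserve too much. To what extent does the result of \cite{RU} survive without myopia?

It is well known that forward-looking firms respond to the slope of a stock-dependent tax. Karp and Livernois \cite{KL} and Benchekroun and Long \cite{BL} designed tax rules for such firms, for a resource monopoly and a polluting oligopoly respectively. Here we keep the rule $v'$ and look for its worst performance. Questions of this type were solved for static pricing mechanisms by Johari and Tsitsiklis \cite{JT} and by Johari, Mannor and Tsitsiklis \cite{JMT}, with the sharp constants $3/4$ and $4\sqrt2-5$. For linear-quadratic differential games see Ba\c{s}ar and Zhu \cite{BZ}. We know of no earlier worst-case bounds for the tax $v'$. It is not a given price curve, since it is determined by the revenues and the growth law through the Bellman equation. All our estimates rest on this link, which is described in Section \ref{sec:2} together with the standing assumptions. Throughout, the agents and the regulator use the same discount rate $\beta$.

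In Section \ref{sec:3} the agents compete in open-loop strategies. We prove that a stationary Nash equilibrium retains at least one half of the optimal revenue, and at least the fraction $n/(n+1)$ if $n$ agents have equal catches. Both constants are sharp. However, for every $n$ there are growth functions and non-stationary equilibria which retain an arbitrarily small fraction. Feedback equilibria are not considered.

In Sections \ref{sec:4} and \ref{sec:5} the agents form a cartel with concave revenue. For initial stocks $x\le\hx$ we show that halving the discount rate compensates for the whole loss, while no smaller reduction secures any positive fraction. The form of this statement is modelled on the bicriteria bound of Roughgarden and Tardos \cite{RT} for selfish routing. Finally, for the Verhulst law $x(1-x)$ we prove that the worst fraction retained by a cartel is $(2+o(1))(1-\beta)\ln\frac1{1-\beta}$ as $\beta\uparrow1$. In the extremal examples $v'$ is the only stock-dependent rate which induces myopic agents to use the optimal feedback. Thus no other rule with this property can do asymptotically better.

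\section{Cooperative problem and the marginal value tax}\label{sec:2}
The growth function $b$ is differentiable and strictly concave in a neighbourhood of $[0,1]$, and $b(0)=b(1)=0$. Agent $i=1,\dots,n$ chooses a measurable harvesting rate $\alpha^i_t\in[0,\overline\alpha^i]$. His revenue function $f_i\ge0$ is continuous, and $f_i(0)=0$. The stock obeys the equation
$$\dot X_t=b(X_t)-Q_t,\qquad Q_t=\sum_{i=1}^n\alpha^i_t,\qquad X_0=x\in(0,1).$$
All harvesting, and all integrals below, stop if the stock reaches $0$. Put
$$J(x,\alpha)=\int_0^\infty e^{-\beta t}\sum_{i=1}^nf_i(\alpha^i_t)\,dt,\qquad v(x)=\sup_\alpha J(x,\alpha).$$
Taxes are transfers, so we always measure efficiency by the pre-tax revenue $J$.

Let $F(Q)=\max\{\sum f_i(a_i):\sum a_i=Q\}$, let $\widetilde F$ be the concave hull of $F$, and let $\widehat F(p)=\max_Q(F(Q)-pQ)$. The following conditions, taken from \cite{RU}, are in force in the whole paper.

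\begin{assumption}\label{as:1}
(i) The sum of the least maximum points of the $f_i$ exceeds $\max b$. (ii) $0<\beta<b'(0)$, so that $b'(\hx)=\beta$ for a unique $\hx\in(0,1)$. (iii) $\widetilde F$ is differentiable at $b(\hx)$.
\end{assumption}

We use the following results of \cite[Sections 2 and 3]{RU}. The function $v$ extends continuously to $[0,1]$ with $v(0)=0$. On $(0,1)$ it is strictly increasing, strictly concave and continuously differentiable. Put
$$z(x)=v'(x),\qquad A(x)=\widehat F(z(x)),\qquad \mathscr Q(x)=\arg\max_Q\bigl(\widetilde F(Q)-z(x)Q\bigr).$$
Then
\begin{gather}
\beta v(x)=A(x)+z(x)b(x),\label{hjb}\\
\max\mathscr Q(x)<b(x)\ \text{ for }x<\hx,\qquad \min\mathscr Q(x)>b(x)\ \text{ for }x>\hx,\label{sign}
\end{gather}
and $b(\hx)\in\mathscr Q(\hx)$. In particular, $\beta v(\hx)=\widetilde F(b(\hx))$.

Here $z$ is the tax rate and $A\ge0$ is the total after-tax profit flow of myopic agents. Denote by $q(x)$ the left endpoint of the interval $\mathscr Q(x)$. It is the sum of the least maximum points of the functions $f_i(a)-z(x)a$. The mapping $\mathscr Q$ is non-decreasing and has a closed graph, so $q$ is non-decreasing and left-continuous. We also need the function
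$$\xi(x)=\exp\left(\int_{1/2}^x\frac{\beta\,dy}{b(y)}\right),\qquad \xi'=\frac{\beta\xi}{b},\qquad \frac{\xi''}{\xi'}=\frac{\beta-b'}{b}.$$
The ratio $\xi(x)/\xi(y)$ is the discount factor for the time in which an unexploited stock grows from $x$ to $y$.

\begin{lemma}\label{lem:tax}
The functions $z$ and $A$ are locally Lipschitz on $(0,1)\setminus\{\hx\}$. At each point of this set they have the left derivatives
\begin{equation}\label{zprime}
z'=-z\,\frac{\beta-b'}{q-b},\qquad A'=-qz'.
\end{equation}
The function $z/\xi'$ is non-increasing on $(0,1)$.
\end{lemma}
\begin{proof}
For $y<x$ the definition of $\widehat F$ gives
\begin{equation}\label{Adiff}
A(x)-A(y)=\vartheta\,(z(y)-z(x))\quad\text{for some }\vartheta\in[q(y),q(x)].
\end{equation}
Subtracting the equations \eqref{hjb} at $x$ and $y$, we get
$$\beta(v(x)-v(y))-z(y)(b(x)-b(y))=(z(y)-z(x))(\vartheta-b(x)).$$
If $x$ and $y$ are close to a given point other than $\hx$, then $\vartheta-b(x)$ is bounded away from zero, by \eqref{sign} and the closedness of the graph of $\mathscr Q$. This gives the Lipschitz property. Letting $y\uparrow x$ we obtain \eqref{zprime}. Finally, $z'/z\le\xi''/\xi'$ on $(0,\hx)$, since $0\le q<b$ there, and $z'<0<\xi''$ on $(\hx,1)$.
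\end{proof}

Along any trajectory we have, by \eqref{hjb} and the definition of $\xi$,
\begin{align}
\frac d{dt}\bigl(e^{-\beta t}v(X_t)\bigr)&=-e^{-\beta t}\bigl(A(X_t)+z(X_t)Q_t\bigr),\label{vid}\\
\frac d{dt}\bigl(e^{-\beta t}\xi(X_t)\bigr)&=-e^{-\beta t}\xi'(X_t)Q_t.\label{xiid}
\end{align}

\section{Far-sighted harvesting: the case of competing agents}\label{sec:3}
The payoff of a far-sighted agent $i$ is
$$\int_0^\infty e^{-\beta t}\bigl(f_i(\alpha^i_t)-z(X_t)\alpha^i_t\bigr)\,dt.$$
A profile $\alpha$ is an (open-loop Nash) \emph{equilibrium} for the initial stock $x$ if no agent can increase his payoff by changing his own function $t\mapsto\alpha_t^i$. It is \emph{stationary} if the $\alpha^i$ are constants and $\sum\alpha^i=b(x)$. The next result needs no concavity of the $f_i$. As in the static theory \cite{JT,JMT}, we test the equilibrium against the optimal allocation.

\begin{theorem}\label{th:1}
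Let $\alpha$ be a stationary equilibrium for $x\in(0,1)$, and let $s=\max_i\alpha^i/b(x)$. Then $x\ge\hx$ and
$$J(x,\alpha)\ge\frac{v(x)}{1+s}\ge\frac{v(x)}2.$$
\end{theorem}
\begin{proof}
Write $z,q,b,b'$ for the values at $x$. Let $a_i$ be the least maximum point of $f_i(a)-za$, and put
$$d_i=a_i-\alpha^i,\qquad \Delta_i=(f_i(a_i)-za_i)-(f_i(\alpha^i)-z\alpha^i)\ge0.$$
Then $\sum d_i=q-b$, and $\sum\Delta_i=\beta v(x)-\beta J(x,\alpha)$ by \eqref{hjb}.

If $d_i<0$, agent $i$ can use $a_i$ on $[0,1]$ and $\alpha^i>0$ afterwards. Then $z(X_t)<z$ for all $t>0$, and his payoff strictly increases. Hence all $d_i\ge0$, and $x\ge\hx$ by \eqref{sign}. If $x=\hx$, then $q\le b$. In this case all $d_i$ and $\Delta_i$ vanish, and $J=v$.

Let $x>\hx$, so that $b'<\beta$. We claim that
\begin{equation}\label{foc}
\Delta_i\le\frac{z\alpha^id_i}{q-b}.
\end{equation}
This is trivial if $d_i=0$. If $\alpha^i=0$, then using $a_i$ on $[0,h]$ and $0$ afterwards brings $h\Delta_i+o(h)$, so $\Delta_i=0$.

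In the remaining case fix $T>0$. Let agent $i$ use $a_i$ on $[0,h]$ and $\alpha^i$ on $[h,T]$, then pause until the stock returns to $x$, and then resume $\alpha^i$. On $[0,h]$ he gains $h\Delta_i+o(h)$. On $[h,T]$ we have $X_t=x-hd_ie^{b't}+o(h)$ uniformly. The pause lasts $hd_ie^{b'T}/\alpha^i+o(h)$. Dividing the equilibrium inequality by $h$ and letting $h\downarrow0$, we get
$$\Delta_i\le\alpha^id_i|z'(x)|\int_0^Te^{-(\beta-b')t}\,dt+Ce^{-(\beta-b')T},$$
where $z'$ is the left derivative and $C$ does not depend on $T$. As $T\to\infty$, formula \eqref{zprime} gives \eqref{foc}.

Summing \eqref{foc}, we obtain $\beta v(x)-\beta J(x,\alpha)\le szb$. Each agent can stop fishing, so $f_i(\alpha^i)\ge z\alpha^i$. Hence $zb\le\beta J(x,\alpha)$, and the result follows.
\end{proof}

To show that the bound is sharp, we construct equilibria for $n$ identical agents with
\begin{equation}\label{lin}
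f_i(a)=a,\qquad a\in[0,K/n],\qquad K>\max b.
\end{equation}
For $y\in[\hx,1]$ put
$$L(y)=b(\hx)+\beta(y-\hx),\qquad G(y)=L(y)-b(y).$$
The strictly concave function $b-nG$ is positive at $\hx$ and negative at $1$. Let $x_n\in(\hx,1)$ be its zero. Then
\begin{equation}\label{xn}
b(x_n)=\frac n{n+1}L(x_n).
\end{equation}

\begin{lemma}\label{lem:eq}
Assume that
\begin{equation}\label{cond}
G(x_n)^2>\beta\int_{\hx}^{x_n}G(y)\,dy.
\end{equation}
Then for all large $K$ there are points $y_K\to x_n$ such that, for every $x\le y_K$, the following profile is an equilibrium of the game \eqref{lin}: nobody fishes until the stock reaches $y_K$, and afterwards everybody fishes at the rate $b(y_K)/n$. Moreover, $\beta v(y_K)\to L(x_n)$ as $K\to\infty$. For $n=1$ condition \eqref{cond} always holds.
\end{lemma}
\begin{proof}
Here $z(\hx)=1$, and $q=K$ on $(\hx,1)$. By Lemma \ref{lem:tax},
$$z(y)=\exp\left(-\int_{\hx}^y\frac{\beta-b'(r)}{K-b(r)}\,dr\right),\qquad y\ge\hx.$$
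Put $w=(1-z)^+$ and $\Gamma=(K-b)(1/z-1)$. As $K\to\infty$, we have $\beta v\to L$ and $Kw\to G$ uniformly on $[\hx,1]$, and $\Gamma\to G$ in $C^1[\hx,1]$. So for large $K$ the function $b-n\Gamma$ has a single zero $y_K$ in $[\hx,1]$, it is positive on $[\hx,y_K)$, and $y_K\to x_n$.

Let $X^*$ be the trajectory of the proposed profile and $T$ its waiting time. The rivals of agent $i$ together harvest $R_t=0$ for $t<T$, and $R_t=R^*:=(n-1)b(y_K)/n$ for $t\ge T$. We integrate by parts, as in the theory of most rapid approach paths \cite{SS}. Put
$$M(y)=\int_0^yw(r)\,dr,\qquad\Phi(y,R)=w(y)(b(y)-R)-\beta M(y).$$
The payoff of any strategy of agent $i$ is at most
$$\int_0^\infty e^{-\beta t}w(X_t)\bigl(b(X_t)-R_t-\dot X_t\bigr)\,dt=M(x)+\int_0^\infty e^{-\beta t}\Phi(X_t,R_t)\,dt,$$
with equality for the proposed strategy. Since $M$ and $\Phi$ vanish for $y\le\hx$, this covers strategies leading to extinction. It is enough to show that $\Phi(X_t,R_t)\le\Phi(X_t^*,R_t)$. Note that
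$$\Phi_y(y,R)=w'(y)\bigl(b(y)-R-\Gamma(y)\bigr),\qquad w'(y)>0,\qquad y>\hx.$$
For $t<T$ we have $X_t\le X^*_t\le y_K$, and $\Phi(\cdot,0)$ is non-decreasing on $[0,y_K]$. It remains to prove that $y_K$ is a global maximum point of $\Phi(\cdot,R^*)$.

On $[\hx,1]$ the functions $\psi_K=b-R^*-\Gamma$ converge in $C^1$ to a strictly concave function $\psi$, and $\psi_K(y_K)=\psi(x_n)=0$. The functions $K\Phi(\cdot,R^*)$ converge uniformly to a function $\Psi$ with
$$\Psi'=G'\psi,\qquad\Psi(\hx)=0,\qquad\Psi(x_n)=G(x_n)^2-\beta\int_{\hx}^{x_n}G(y)\,dy.$$
If $n=1$, then $\psi=b-G>0$ on $[\hx,x_1)$, which proves \eqref{cond}. For any $n$, condition \eqref{cond} implies that $\psi$ is positive somewhere on $(\hx,x_n)$. By concavity, $\psi'(x_n)<0$ and $\psi<0$ on $(x_n,1]$, while on $(\hx,x_n)$ the only possible change of sign is from minus to plus. Thus $x_n$ is the unique maximum point of $\Psi$, and $\Psi(x_n)>0$. The global maximum points of $\Phi(\cdot,R^*)$ therefore tend to $x_n$. They are zeros of $\psi_K$, and $y_K$ is the only zero of $\psi_K$ near $x_n$.
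\end{proof}

\begin{theorem}\label{th:2}
Let $n\ge1$ and $\varepsilon>0$.

\emph{(i)} For $b(x)=x(1-x)$ and suitable $\beta$, $K$, $x$, the game \eqref{lin} has a stationary equilibrium with $s=1/n$ and
$$J(x,\alpha)<\left(\frac n{n+1}+\varepsilon\right)v(x).$$

\emph{(ii)} For a suitable smooth $b$ and suitable $\beta$, $K$, the game \eqref{lin} has an equilibrium with $J(\hx,\alpha)<\varepsilon v(\hx)$.
\end{theorem}
\begin{proof}
(i) Here $G(y)=(y-\hx)^2$, and \eqref{cond} means that $x_n-\hx>\beta/3$. This holds for small $\beta$, since $x_n-\hx\to1/(2\sqrt{n+1})$ as $\beta\to0$. Take $x=y_K$. By \eqref{xn}, the ratio $J/v=b(y_K)/(\beta v(y_K))$ tends to $n/(n+1)$ as $K\to\infty$.

(ii) Let $\beta=1$, $n/(n+1)<r<1$, $\nu>0$ and
\begin{equation}\label{family}
b(y)=ry(1-y^n)+\frac{\nu y(1-y)}{y+\nu}.
\end{equation}
Then $b''<0$ on $[0,1]$ and $b'(0)=r+1>\beta$. Let $\nu\to0$. Since $b'(\nu t)\to r+(1+t)^{-2}$, the ratio $\hx/\nu$ has a positive finite limit. Furthermore, $G(y)-y+ry(1-y^n)\to0$ uniformly, and $x_n$ tends to the positive root of $r(1-y^n)=n/(n+1)$.

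For $r=1$ the limiting form of \eqref{cond} is $y^{2n+2}>y^{n+2}/(n+2)$ with $y^n=1/(n+1)$, which is true. So we can fix $r<1$ such that \eqref{cond} holds for all small $\nu$. For each such $\nu$ take $K$ so large that Lemma \ref{lem:eq} applies and $y_K>x_n/2>\hx$.

Since $b(y)\le ry+\nu$, the waiting time from $\hx$ to $y_K$ is at least $r^{-1}\ln(1/\nu)-O(1)$. Also $v(\hx)=b(\hx)\ge\hx$. Hence, for any fixed $\theta>0$, the equilibrium of Lemma \ref{lem:eq} satisfies
\begin{equation}\label{collapse}
\frac1{v(\hx)}\int_0^\infty e^{-\theta\beta t}Q_t\,dt=O(\nu^{\theta/r-1}),\qquad\nu\to0.
\end{equation}
It remains to put $\theta=1$.
\end{proof}

\section{Far-sighted harvesting: the case of a cartel}\label{sec:4}
\emph{From now on $F$ is concave}, which is the case if all $f_i$ are concave. By Assumption \ref{as:1}(i), $F$ is increasing on $[0,\max b]$. A cartel acts as one far-sighted agent with the revenue $F$. Its value function is
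\begin{equation}\label{u}
u(x)=\sup_Q\int_0^\infty e^{-\beta t}\bigl(F(Q_t)-z(X_t)Q_t\bigr)\,dt.
\end{equation}
We call any maximizer a \emph{cartel strategy}, and write $J(x,Q)=\int_0^\infty e^{-\beta t}F(Q_t)\,dt$. By \eqref{vid}, the functional in \eqref{u} equals
\begin{equation}\label{amenity}
\int_0^\infty e^{-\beta t}\bigl(F(Q_t)+A(X_t)\bigr)\,dt-v(x).
\end{equation}
The function $A$ is bounded and continuous, and $A(0+)=0$, since $0\le A\le\beta v$. The controls keeping $X$ non-negative form a weakly$^*$ compact subset of $L^\infty$, and weak$^*$ convergence implies locally uniform convergence of trajectories. As $F$ is concave, \eqref{amenity} is upper semicontinuous on this set. Thus cartel strategies exist.

The tails of a cartel strategy are again cartel strategies. So, along its trajectory,
\begin{equation}\label{dp}
\frac d{dt}u(X_t)=\beta u(X_t)-F(Q_t)+z(X_t)Q_t\quad\text{a.e.}
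\end{equation}

\begin{lemma}\label{lem:u}
The function $u$ is non-negative, bounded, non-decreasing and locally Lipschitz on $(0,1)$, and $u/\xi$ is non-increasing. Moreover,
\begin{equation}\label{ulow}
\beta u\ge F(b)-zb\ \text{ on }(0,1),\qquad\beta u\ge A\ \text{ on }(0,\hx).
\end{equation}
\end{lemma}
\begin{proof}
Clearly, $0\le\beta u\le\max F$. A control applied to a larger stock pays lower taxes, so $u$ is non-decreasing. Waiting until the stock grows from $x$ to $y$ shows that $u(x)\ge u(y)\xi(x)/\xi(y)$. These two properties imply the Lipschitz property. The inequalities \eqref{ulow} at a point $y$ are given by the constant controls $b(y)$ and $q(y)$ respectively. Under the second one the stock does not fall below $y<\hx$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $Q$ be a cartel strategy. For a.e.\ $t$ with $X_t<\hx$ we have $Q_t<b(X_t)$, and $Q_t$ maximizes $F(Q)-p_tQ$ for a number $p_t$ such that
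\begin{equation}\label{p}
\beta u=\widehat F(p_t)+(p_t-z)b,\qquad z\le p_t\le z+\beta u/b.
\end{equation}
Here $u,z,b$ are evaluated at $X_t$. Furthermore, $X_t\ge\min(x,\hx)$ for all $t$, and $\liminf_{t\to\infty}X_t\ge\hx$.
\end{lemma}
\begin{proof}
Take $t$ with $0<X_t<\hx$ at which the state equation and \eqref{dp} hold. Suppose that $Q_t\ge b(X_t)$. Then the left-hand side of \eqref{dp} is non-positive by Lemma \ref{lem:u}. But $Q_t\notin\mathscr Q(X_t)$, so the right-hand side exceeds $\beta u-A\ge0$. Hence $\dot X_t>0$. In particular, $X$ never falls below $\min(x,\hx)$.

Since $\dot X_t>0$, the derivative $\lambda=u'(X_t)\ge0$ exists. Using a constant control $Q$ for a short time, we get
$$\beta u\ge F(Q)-(z+\lambda)Q+\lambda b.$$
By \eqref{dp}, equality holds for $Q=Q_t$. Put $p_t=z+\lambda$. The upper bound in \eqref{p} follows from $\widehat F\ge0$.

Finally, $p_t\ge z$ implies $Q_t\le\max\mathscr Q(X_t)$. By \eqref{sign}, $\dot X$ is bounded below by a positive constant on each compact subset of $(0,\hx)$. This gives the last assertion.
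\end{proof}

The next lemma limits the growth of the stock. Put
$$E(y)=A(y)-F(b(y)),\quad y\in(0,1);\qquad m(y)=\frac{z(y)q(y)}{q(y)-b(y)},\quad y>\hx.$$
By \eqref{zprime}, $A'=(\beta-b')m$ on $(\hx,1)$. Let $c$ be a supergradient of $F$ at $b(y)$. Since $c(q-b)\ge F(q)-F(b)=E+zq$, we have
\begin{equation}\label{cm}
c>m(y),\quad\text{if }y>\hx\text{ and }E(y)>0.
\end{equation}

\begin{lemma}\label{lem:barrier}
If $E(y)>0$, then $b'(y)<\beta/2$, and the trajectory of a cartel strategy never crosses the level $y$ upwards.
\end{lemma}
\begin{proof}
Define $\check x>\hx$ by $b'(\check x)=\beta/2$. On $(0,\hx]$ we have $A\le F(q)\le F(b)$, that is, $E\le0$. On $(\hx,\check x)$ the function $E$ is locally Lipschitz and $b'>0$. By \eqref{cm}, at almost every point of this interval where $E>0$,
$$E'=(\beta-b')m-F'(b)b'\le(\beta-2b')m\le0.$$
Hence $E\le0$ on $(0,\check x]$, which is the first assertion.

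Let us show that $m$ is strictly decreasing on $[\check x,1)$. Take $\check x\le y_1<y_2$, and mark the values at these points by the indices $1$ and $2$. On $(y_1,y_2)$ we have $b<q\le q_2$ and $\beta-b'>\max(b',0)$. Therefore
$$\ln\frac{z_1}{z_2}\ge\int_{y_1}^{y_2}\frac{\beta-b'}{q_2-b}\,dr>\int_{y_1}^{y_2}\frac{b'}{q_2-b}\,dr=\ln\frac{q_2-b_1}{q_2-b_2}.$$
It follows that $m_2<z_1q_2/(q_2-b_1)\le m_1$.

Now let $E(y)>0$, and let $c$ be as in \eqref{cm}. The function $H(r)=A(r)+c(b(r)-\beta r)$ is strictly decreasing on $[y,1)$, since $H'=(\beta-b')(m-c)<0$ a.e.\ there. Suppose that $X_{t_1}=y$ and $X>y$ on a maximal interval $(t_1,t_2)$, $t_2\le\infty$. Use the inequality $F(Q)\le F(b(y))+c(Q-b(y))$, substitute $Q=b(X)-\dot X$, and integrate by parts:
\begin{multline*}
\int_{t_1}^{t_2}e^{-\beta t}\bigl(F(Q_t)+A(X_t)-F(b(y))-A(y)\bigr)\,dt\\
\le\int_{t_1}^{t_2}e^{-\beta t}\bigl(H(X_t)-H(y)\bigr)\,dt<0.
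\end{multline*}
Thus staying at $y$ during $(t_1,t_2)$ increases \eqref{amenity}, a contradiction.
\end{proof}

\begin{theorem}\label{th:3}
Let $F$ be concave and let $b'(x)\ge\beta/2$; in particular, one can take any $x\le\hx$. Then every cartel strategy satisfies
\begin{gather}
\int_0^\infty e^{-\beta t/2}F(Q_t)\,dt\ge v(x)+u(x)\ge v(x),\label{half}\\
\liminf_{T\to\infty}\frac1T\int_0^TF(Q_t)\,dt\ge\frac12F(b(\hx)).\label{avg}
\end{gather}
The constant $1/2$ in \eqref{avg} is the best possible. For every $\theta>1/2$ the ratio of $\int_0^\infty e^{-\theta\beta t}F(Q_t)\,dt$ to $v(x)$ can be made arbitrarily small by the choice of $b$, $\beta$, $F$ and of a cartel strategy, even for $x=\hx$.
\end{theorem}
\begin{proof}
If $E(X_t)>0$ for some $t$, then $E(y)>0$ for some $y<X_t$. By Lemma \ref{lem:barrier}, $y>x$, and the trajectory could not have crossed $y$. So $E(X_t)\le0$ for all $t$. Put $P=u+v$. By \eqref{hjb} and \eqref{ulow}, along the trajectory
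$$2A\le A+F(b)=\beta v+F(b)-zb\le\beta P.$$
Adding \eqref{dp} and the equation for $v(X_t)$ given by \eqref{vid}, we get
$$\frac d{dt}P(X_t)=\beta P(X_t)-A(X_t)-F(Q_t)\ge\frac\beta2P(X_t)-F(Q_t).$$
The function $P$ is bounded. Integration with the weight $e^{-\beta t/2}$ gives \eqref{half}. Averaging over $[0,T]$ gives \eqref{avg}, since $\liminf\beta P(X_t)\ge\beta v(\hx)=F(b(\hx))$ by Lemma \ref{lem:path}.

For $n=1$ the equilibria of Lemma \ref{lem:eq} are cartel strategies. As $K\to\infty$, their long-run revenue tends to $L(x_1)/2$. For $b(y)=y(1-y)$ we have $L(x_1)/b(\hx)\to1$ as $\beta\to0$, so \eqref{avg} is sharp. Finally, take the functions \eqref{family} with $n=1$ and $1/2<r<\min(\theta,1)$. Condition \eqref{cond} holds automatically, so \eqref{collapse} applies and proves the last assertion.
\end{proof}

\section{The worst case for the Verhulst growth function}\label{sec:5}
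Let $b(x)=x(1-x)$ and $0<\beta<1$. Put
$$\rho(\beta)=\inf\frac{J(x,Q)}{v(x)},$$
where the infimum is over all concave $F$ satisfying Assumption \ref{as:1}, all $x\in(0,1)$ and all cartel strategies $Q$. We write
$$\eta=1-\beta,\qquad\Lambda=\ln(1/\eta),\qquad\chi(y)=\frac{b(y)}{\xi(y)}=y^\eta(1-y)^{1+\beta}\le1.$$
Note that $\hx=\eta/2$ and $\xi'=\beta/\chi\ge\beta$. Below $\eta$ is small, $C$ and $c_0$ denote positive absolute constants which may change from line to line, and the terms $o(1)$, $\eta\to0$, are uniform in $F$, $x$, $Q$.

First we show that the loss is at most a logarithmic factor unless the initial stock is very small.

\begin{lemma}\label{lem:log}
If $x\ge\eta^5$, then $J(x,Q)\ge c_0v(x)/\Lambda$ for every cartel strategy.
\end{lemma}
\begin{proof}
We begin with two estimates. Let $y>1/2$. Then $q(y)\ge q(1/2)>1/4$, so $F(Q)-z(y)Q$ increases on $[0,1/4]$. Hence
$$\beta v(y)\ge\beta v(1/2)\ge F(1/4)\ge F(b(y))+z(y)(1/4-b(y)),$$
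and $E(y)\ge z(y)(1/4-2b(y))$ by \eqref{hjb}. Thus
\begin{equation}\label{y0}
E>0\ \text{ on }[y_0,1),\qquad y_0:=0.9.
\end{equation}
Next, by \eqref{xiid}, any control starting from any $y$ satisfies $\beta\int_0^\infty e^{-\beta t}Q_t\,dt\le\xi(y)$. A supergradient $c$ of $F$ at $b=b(y)$ lies in $[0,F(b)/b]$. Therefore
\begin{equation}\label{jensen}
\beta v(y)\le F(b)+c(\xi(y)-b)\le F(b(y))/\chi(y).
\end{equation}

\emph{Case $x\le y_0$.} Put $\varphi=v/\xi$ and $\omega=u(x)/\xi(x)$. On $[x,y_0]$, Lemma \ref{lem:u} and \eqref{jensen} give $zb\ge\beta\chi v-\beta\omega\xi$. Hence
\begin{equation}\label{phi}
\frac z{\xi'}\ge\chi\varphi-\omega,\qquad\varphi'=\frac\beta b\left(\frac z{\xi'}-\varphi\right)\ge-\frac{(1-\chi)\varphi+\omega}b.
\end{equation}
We have $1-\chi(y)\le\eta\ln(1/y)+2y$ and $b(y)\ge y/10$ on $[\eta^5,y_0]$. So the integrals of $(1-\chi)/b$ and $1/b$ over this interval are at most $C$ and $C\Lambda$ respectively. Integrating the second inequality in \eqref{phi} and then using the first, we get
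$$z(y_0)/\xi'(y_0)\ge c_0\varphi(x)-C\Lambda\omega.$$
By \eqref{y0} and Lemma \ref{lem:barrier}, $X_t\le y_0$ for all $t$. As $z/\xi'$ is non-increasing, \eqref{xiid} gives
$$\int_0^\infty e^{-\beta t}z(X_t)Q_t\,dt\ge\frac{z(y_0)}{\xi'(y_0)}\,\xi(x)\ge c_0v(x)-C\Lambda u(x).$$
The revenue $J$ is the sum of the left-hand side and $u(x)$, and both are non-negative. Thus $(1+C\Lambda)J\ge c_0v(x)$.

\emph{Case $x>y_0$.} Until it reaches $y_0$, the stock does not increase, by \eqref{y0} and Lemma \ref{lem:barrier}. Write $b_0=0.09$, $z_0$, $q_0$ for the values at $y_0$, and let $c$ be a supergradient of $F$ at $b_0$. For a.e.\ $t$ in this period, \eqref{dp} and Lemma \ref{lem:u} give
$$F(Q_t)-z(X_t)Q_t\ge\beta u(X_t)\ge F(b_0)-z_0b_0.$$
Hence $(c-z(X_t))Q_t\ge(c-z_0)b_0$. On $[y_0,1)$ we have $q-b\ge q_0-b_0$ and $\beta-b'\le2$. So, by \eqref{cm} and \eqref{zprime},
$$c-z_0>\frac{z_0b_0}{q_0-b_0},\qquad z_0-z(X_t)\le\frac{0.2\,z_0}{q_0-b_0}\le3(c-z_0).$$
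Thus $Q_t\ge b_0/4$. Also, $Q_t$ does not exceed the least maximum point of $F$ a.e., since otherwise truncation would improve the strategy. By \eqref{jensen} and the concavity of $F$ and $v$,
$$F(Q_t)\ge F(b_0)/4\ge c_0v(y_0),\qquad v(y_0)\ge0.9\,v(x).$$
If the stock reaches $y_0$, the first case applies to the rest of the strategy. Adding the revenues of the two periods proves the lemma.
\end{proof}

For very small stocks the cartel either earns a large profit, or reaches the optimal harvesting rate after a delay which we can estimate. Balancing these two possibilities gives the sharp lower bound.

\begin{lemma}\label{lem:lower}
For every $k\in(0,2)$ we have $\rho(\beta)\ge(k-o(1))\eta\Lambda$.
\end{lemma}
\begin{proof}
Fix $k'\in(k,2)$, and put $\varepsilon=k\eta\Lambda$, $\ell=k'\Lambda$, $J=J(x,Q)$. Let
$$\sigma=\inf\{t\ge0:X_t\ge\eta^5\ \text{ or }\ u(X_t)\ge\varepsilon v(X_t)\}.$$
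By Lemma \ref{lem:path}, $\sigma<\infty$. The tail of $Q$ starting at $\sigma$ has revenue at least $\varepsilon v(X_\sigma)$. This follows from Lemma \ref{lem:log} in the first alternative, and from the inequality $J\ge u$ in the second. So we may assume that $\sigma>0$.

On $[0,\sigma]$ the stock increases, and $z(X_t)Q_t\le p_tQ_t\le F(Q_t)$ a.e. Integrating \eqref{vid} over this interval, we get
\begin{equation}\label{S0}
v(x)\le\frac J\varepsilon+S,\qquad S:=\int_0^\sigma e^{-\beta t}A(X_t)\,dt.
\end{equation}
By \eqref{ulow} and \eqref{hjb},
\begin{equation}\label{small}
A\le\beta u\le\varepsilon\beta v,\qquad(1-\varepsilon)\beta v\le zb\le\beta v\qquad\text{on }[x,X_\sigma].
\end{equation}
In particular, $(\ln(v/b))'\ge-(\varepsilon+\eta)/b$ on this interval. Since $0\le\dot X\le b(X)$, for $1\le t\le\sigma$ we obtain
$$\frac{z(X_{t-1})}{z(X_t)}\le\frac{e^{\varepsilon+\eta}}{1-\varepsilon}\le1+3\varepsilon.$$
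Now \eqref{Adiff} and the inequality $zq\le F(q)$ give
$$A(X_t)\le A(X_{t-1})+3\varepsilon F(q(X_t)).$$
For $t\le\min(1,\sigma)$ we have $e^{-\beta t}A(X_t)\le\varepsilon v(x)$, by \eqref{small} and \eqref{vid}. Hence
\begin{equation}\label{S1}
S\le\varepsilon v(x)+e^{-\beta}S+3\varepsilon\int_0^\sigma e^{-\beta t}F(q(X_t))\,dt.
\end{equation}

We claim that
\begin{equation}\label{delay}
F(q(X_t))\le\int_t^{t+\ell+2}F(Q_s)\,ds,\qquad t\le\sigma.
\end{equation}
Up to the time $\sigma+\ell+2$ the stock is at most $\eta^5e^{\ell+2}\le e^2\eta^3<\hx$. So Lemma \ref{lem:path} applies, and $b'(X_s)-\beta\ge(1-o(1))\eta$. Put $h_s=Q_s/b(X_s)\in[0,1)$. For a.e.\ $s\in[t,t+\ell+2]$, concavity and monotonicity give
$$F(Q_s)\ge h_sF(b(X_s))\ge h_sF(q(X_t)).$$
This proves \eqref{delay} if $\int_t^{t+\ell+1}h_s\,ds\ge1$.

Otherwise $\int_{X_t}^{X_s}dy/b(y)\ge\ell$ for all $s\in[t+\ell+1,t+\ell+2]$, and therefore
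$$\xi'(X_s)/\xi'(X_t)\le e^{-(1-o(1))\eta\ell}.$$
The function $(z+\beta u/b)/\xi'=z/\xi'+u/\xi$ is non-increasing. By \eqref{p} and \eqref{small}, for almost all these $s$,
$$p_s\le\frac{z(X_t)}{1-\varepsilon}\,e^{-(1-o(1))\eta\ell}<z(X_t),$$
because $\eta\ell=k'\varepsilon/k$ and $k'>k$. Hence $q(X_t)\le Q_s<b(X_s)$, so $F(Q_s)\ge F(q(X_t))$ a.e.\ on an interval of length $1$. This proves \eqref{delay}.

By \eqref{delay} and the Fubini theorem, the integral in \eqref{S1} is at most $Ce^\ell J=C\eta^{-k'}J$. From \eqref{S0} and \eqref{S1} we conclude that
$$(1-C\varepsilon)v(x)\le\bigl(1+C\varepsilon^2\eta^{-k'}\bigr)\frac J\varepsilon.$$
Since $k'<2$, we have $\varepsilon^2\eta^{-k'}\to0$.
\end{proof}

We turn to the extremal example. Fix $\kappa>0$ and put
$$\delta=(1+\kappa)\eta,\qquad\gamma=1-\delta,\qquad a=b(\hx).$$
Let $F$ be strictly concave on $[0,1]$ and continuously differentiable on $(0,1]$, with
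\begin{equation}\label{ex}
F(Q)=Q^\gamma\ \text{ on }[0,a],\qquad F'(1)=0,\qquad F(1)\le(1+\eta)a^\gamma.
\end{equation}
Such a function is obtained by letting $F'$ fall fast enough to the right of $a$. It satisfies Assumption \ref{as:1}. For any $n$ it is the joint revenue of $n$ identical agents with $f_i(\alpha)=F(n\alpha)/n$.

\begin{lemma}\label{lem:upper}
For the revenue \eqref{ex} there is $x<\hx$ such that every cartel strategy satisfies
$$J(x,Q)\le\bigl(2(1+\kappa)^2+o(1)\bigr)\eta\Lambda\,v(x).$$
\end{lemma}
\begin{proof}
Put $y_1=(1+\sqrt\eta)\hx$. Since $\beta v(\hx)=a^\gamma$ and $\beta v\le F(1)$, concavity gives
$$az(y_1)\le a\,\frac{v(y_1)-v(\hx)}{y_1-\hx}\le\frac{\sqrt\eta}\beta\,a^\gamma.$$
The constant control $a<b(y_1)$ shows that $\beta u(y_1)\ge(1-o(1))a^\gamma$. We have $\xi(y)\ge b(y)^\beta$, $\xi(y_1)=(1+o(1))a^\beta$ and $\beta-\gamma=\kappa\eta$. As $u/\xi$ is non-increasing, uniformly in $y\le\hx$
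\begin{equation}\label{uex}
\beta u(y)\ge(1-o(1))\,g(y)\,b(y)^\gamma,\qquad g(y):=(b(y)/a)^{\kappa\eta}.
\end{equation}
The function $g$ increases from $0$ to $1$ on $[0,\hx]$. Define $x$ by
$$g(x)=g_0:=2(1+\kappa)\delta\Lambda=2(1+\kappa)^2\eta\Lambda,$$
and let $\tau\le\infty$ be the time when the stock reaches $\hx$.

On $(0,\hx)$ we have $z=F'(q)\ge F'(b)=\gamma b^{-\delta}$. So, for a.e.\ $t<\tau$ and $b=b(X_t)$,
$$\widehat F(p_t)\le\widehat F(\gamma b^{-\delta})=\delta b^\gamma,\qquad p_t=F'(Q_t)=\gamma Q_t^{-\delta}.$$
From \eqref{p}, \eqref{uex} and $\delta=o(g_0)$ it follows that
$$\left(\frac{Q_t}b\right)^{-\delta}\ge1+\frac{\beta u(X_t)-\delta b^\gamma}{\gamma b^\gamma}\ge1+(1-o(1))g_0.$$
Since $g_0\to0$, we get $(Q_t/b)^\gamma\le e^{-(1-o(1))g_0/\delta}\le\eta^{2+\kappa}$.

Furthermore, $b(X_t)\le b(x)e^t$ for $t<\tau$. In particular, $e^{-\tau}\le b(x)/a$. Therefore
\begin{align*}
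J(x,Q)&\le\eta^{2+\kappa}b(x)^\gamma\int_0^\infty e^{-\kappa\eta t}\,dt+\left(\frac{b(x)}a\right)^\beta\frac{F(1)}\beta\\
&\le\left(\frac{\eta^{1+\kappa}}\kappa+\frac{1+\eta}\beta\,g_0\right)b(x)^\gamma=(1+o(1))\,g_0\,b(x)^\gamma.
\end{align*}
The constant control $b(x)$ gives $v(x)\ge b(x)^\gamma$.
\end{proof}

\begin{theorem}\label{th:4}
For $b(x)=x(1-x)$, the worst fraction of the optimal revenue retained by a cartel, over all concave revenues satisfying Assumption \ref{as:1} and all initial stocks, obeys the law
$$\lim_{\beta\uparrow1}\frac{\rho(\beta)}{(1-\beta)\ln\frac1{1-\beta}}=2.$$
The upper bound remains valid if $v'$ is replaced by any rule which assigns to each $F$ and $\beta$ a stock-dependent tax rate inducing myopic agents to harvest an amount in $\mathscr Q(x)$ at every $x$.
\end{theorem}
\begin{proof}
Let $k\uparrow2$ in Lemma \ref{lem:lower} and $\kappa\downarrow0$ in Lemma \ref{lem:upper}. For the revenue \eqref{ex}, the set $\mathscr Q(x)$ is the single point $q(x)$. It lies in $(0,1)$, since $F'(0+)=\infty$ and $F'(1)=0<z(x)$. Myopic agents harvest this amount only at the rate $F'(q(x))=v'(x)$. So in this example any such rule coincides with $v'$, and Lemma \ref{lem:upper} applies to it.
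\end{proof}

\end{document}
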